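# Limits of Collaborative Online Learning for Edge Computing under Stochastic Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that offload tasks under jamming can report to one another the security risks of the servers they use. Li, Chen and Giannakis state a regret bound for stochastic jamming which, with $K$ servers, $T$ slots and $M$ missing reports, is $\mathcal O(\sqrt{(K+T+M)\ln K})$. We show that no algorithm can guarantee this when missing reports are correlated with the jamming. Suppose the jamming pattern changes the probability of missing a report by a relative amount of at most $\kappa$. For $T\ge K$, the minimax regret is then

$$\sqrt{T+M}+\min\big\{(\kappa MT)^{1/3},\sqrt{KT}\big\}$$

up to a factor $\mathcal O(\sqrt{\ln K})$. In particular, for every $\kappa>0$ and a long enough horizon, one missing report per slot forces the regret $\Omega(\sqrt{KT})$ of an isolated device. We also give an efficient scheme that attains the minimax rate, up to logarithmic factors in $K$, without knowing $\kappa$ or the jamming distribution.

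## I. Introduction

An Internet-of-Things device that offloads a task must choose among the edge servers that a jammer leaves accessible. It learns the risk of its choice afterwards, and neighbors may report the risks of other servers. Li, Chen and Giannakis [1] proposed the SAVE-S algorithm for this problem under stochastic jamming, and called the resulting reduction of their regret bound the *value of cooperation*. Their bound depends on the reports only through their number. Neighbors, however, face the same jammer, so which reports arrive may depend on which servers are blocked.

Existing work treats the two ingredients as follows. Without reports, the problem is a sleeping bandit [2] with stochastic availability and adversarial losses. Its regret was reduced from order $T^{4/5}$ [3] to $T^{2/3}$ [4], and then, through cross-learning [5], to $\tilde{\mathcal O}(\sqrt{KT})$ [6]. Without jamming, reports form a feedback graph, and the regret is $\tilde{\mathcal O}(\sqrt{\alpha T})$ for independence number $\alpha$ [7], [8].

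For the two together, Huang and Huang [9] obtained $\tilde{\mathcal O}(\sqrt{\alpha T})$ with i.i.d. contexts and a fixed, known graph. With adversarial contexts, lower bounds involve the largest acyclic induced subgraph instead [10]. The lower bound closest to ours is due to Neu and Valko [4, App. D]. It gives $\Omega(\sqrt{KT})$ when jammed servers are *never* reported, in an instance where almost all $KT$ reports are missing.

This paper determines the regret for any number of missing reports and any strength of their dependence on the jammer. The rates for independent reports and for no reports are those suggested by [9] and [6]. Our contributions concern what lies between.

**c1)** We prove a lower bound with a new term $(\kappa MT)^{1/3}$. The $\sqrt{KT}$ barrier already appears when a vanishing fraction of the reports is missing, and when every feedback graph has independence number one.

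**c2)** We match the bound within $\mathcal O(\sqrt{\ln K})$ for all parameter values, which determines the best possible value of cooperation.

**c3)** We show that not knowing $\kappa$ costs only logarithmic factors. By contrast, contextual bandits cannot adapt optimally to the unknown error of a loss predictor [11].

**Notations:** $\mathbb E_t$ is the expectation given the history before slot $t$, and a quantity determined by that history is called predictable. The indicator is $\mathbf 1(\cdot)$, and $\langle\cdot,\cdot\rangle$ is the inner product.

## II. Models and Problem Statements

This section specifies the model of [1] as seen by one device.

### A. Modeling preliminaries

*Risks and jamming.* The server set is $\mathcal K=\{1,\dots,K\}$ with $K\ge3$. The environment fixes in advance risks $r_1,\dots,r_T\in[0,1]^K$ and a distribution $\nu$ on nonempty subsets of $\mathcal K$. Per slot $t$, an independent set of accessible servers $\mathcal K_t\sim\nu$ is revealed, and the device selects $a_t\in\mathcal K_t$.

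*Side observations.* The environment also fixes in advance conditional distributions $\mathsf Q_t(\cdot\mid A)$ on subsets of $\mathcal K$. After the selection, $\mathcal S_t\sim\mathsf Q_t(\cdot\mid\mathcal K_t)$ is drawn with fresh randomness. The device sees $\mathcal S_t$ and the risks of the servers in $\mathcal S_t\cup\{a_t\}$. It knows neither $\nu$ nor $\mathsf Q_t$. Define

$$d_t(k)=\mathbf 1(k\notin\mathcal S_t),\qquad h_t(k\mid A)=\mathbb E[d_t(k)\mid\mathcal K_t=A],\qquad \bar h_t(k)=\mathbb E[d_t(k)].$$

For $0<M\le KT$ and $\kappa\in[0,1]$, we assume the following.

**(as1)** *The expected number of missing reports satisfies $\sum_{t,k}\bar h_t(k)\le M$.*

**(as2)** *For all $t,k$ and all $A,A'$ in the support of $\nu$, we have $h_t(k\mid A)\ge(1-\kappa)h_t(k\mid A')$.*

At $\kappa=0$, each report is missed independently of the jamming. At $\kappa=1$, (as2) is no restriction. The condition is in the spirit of sensitivity models in causal inference [12].

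### B. Minimax formulation

As in [1], the benchmark lists the servers by total risk. Let $\Phi^*(A)$ minimize $\sum_t r_t(k)$ over $k\in A$, and set

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big[r_t(a_t)-r_t(\Phi^*(\mathcal K_t))\big].$$

Let $\mathcal R(M,\kappa)$ be the infimum over algorithms of the supremum of $\mathrm{Reg}_T$ over environments satisfying (as1) and (as2). Corollaries 2 and 3 of [1], which state no condition on how $\mathcal S_t$ arises, would give

$$\mathcal R(M,\kappa)\le2\sqrt{(K+T+M)\ln K}.\tag{1}$$

The correct rate is governed by the *effective number of servers*

$$D(\kappa)=\min\Big\{K,\ \max\Big\{1,\ \frac MT,\ \Big(\frac{\kappa^2M^2}{T}\Big)^{1/3}\Big\}\Big\}.$$

We write $D_0=D(0)=\max\{1,M/T\}$. Note that $D(\cdot)$ is nondecreasing and $D(1)\le2D(1/2)$.

## III. Limits of Cooperation under Stochastic Jamming

This section constructs environments in which a few missing reports make nearly all the others uninformative.

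### A. Hiding the risks via missing reports

Fix $0<\kappa\le1/2$ and an integer $1\le m\le K-2$, and put

$$\epsilon=\min\Big\{\frac\kappa2,\ \frac{\kappa M}{4mT},\ \frac13\sqrt{\frac mT}\Big\},\qquad\delta=\frac\epsilon\kappa.\tag{2}$$

Servers $1,\dots,m$ are *test servers*. Server $m+1$ always has risk $1/2$, and the remaining servers have risk $0$. Only reports on test servers can be missing.

With probability $1/2$ the jammer is silent, so that $\mathcal K_t=\mathcal K$. Otherwise $\mathcal K_t=A_k:=\{k,m+1\}$ for a uniformly random test server $k$. Splitting the problem into rarely visited pairs is an idea from [4]. The new part is the following joint law of risks and reports.

Draw $\sigma\in\{\pm1\}^m$ uniformly. Partition the test servers into as few groups of size at most $\lfloor1/(2\delta)\rfloor$ as possible. Independently for each slot $t$ and group $G$, draw $\xi\in\{\pm1\}^G$ in advance with probability

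$$2^{-|G|}\Big(1+\epsilon\sum_{l\in G}\sigma_l\xi_l\Big),$$

and set $r_t(l)=(1+\xi_l)/2$. Server $l$ then has mean risk $(1+\epsilon\sigma_l)/2$.

At most one server $L$ of each group is unreported, and $L=\varnothing$ means that none is. Independently across groups,

$$\mathbb P(L=l\mid\xi,\mathcal K_t=A)=\frac{\delta+\epsilon\sigma_l\xi_l\mathbf 1(A\ne A_l)}{1+\epsilon\sum_{j\in G}\sigma_j\xi_j},\qquad l\in G.\tag{3}$$

This rule cancels the dependence of the delivered reports on $\sigma_l$, except in the rare slots with $\mathcal K_t=A_l$.

### B. Regret analysis

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $K\ge3$, $T\ge1$, $M$ and $\kappa$,*

$$\mathcal R(M,\kappa)\ge c\min\big\{T,\sqrt{D(\kappa)T}\big\}.$$

*The bound holds even if $\nu$ is known, every server is accessible with probability at least $1/2$, and no slot ever misses more than $\lceil M/T\rceil$ reports.*

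*Proof.* See Appendix A. ∎

Take $M=T\ge K^3/\kappa^2$. Every slot then delivers at least $K-1$ of the $K$ risks. Its feedback graph has independence number one and no acyclic induced subgraph on three vertices. The regret is nevertheless $\Omega(\sqrt{KT})$, so (1) is false for large $K$.

**Remark 1.** Honest neighbors can produce these reports. Before the first slot, draw a set $F_t(A)\sim\mathsf Q_t(\cdot\mid A)$ for every $t$ and every pattern $A$ in the support of $\nu$. Let neighbor $(k,A)$ reach only server $k$ under pattern $A$, and be fully jammed otherwise. Let its link to our device be up in slot $t$ exactly when $k\in F_t(A)$. If each neighbor broadcasts its current observation, as in [1], then $\mathcal S_t=F_t(\mathcal K_t)$. The link schedule is independent of the jamming, and no neighbor makes any decision.

**Remark 2.** SAVE-S itself fails for a simpler reason: it assigns estimated risk zero to a jammed, unreported server. Consider two servers and no reports. Server 1 is always accessible and has risk $1/2$, while server 2 is accessible with probability $1/4$ and has risk $1$. By Markov's inequality, the cumulative estimate of server 2 is at most $t/3$ with probability at least $1/4$. As the stepsizes vanish, the slots in which server 2 is jammed alone give server 1 an estimate of $(3/8-o(1))t$ with probability tending to one. Server 2 therefore has the larger weight with constant probability, and the regret is linear.

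## IV. Edge Computing under Missing Reports

This section develops schemes that match Theorem 1. They know $K$, $T$ and $M$.

### A. Risk tracking via two feeds

A device's own samples are reliable but scarce, whereas reports are plentiful but biased. A *tracker* with parameter $D\in[1,K]$ relies mainly on the former for servers it selects with probability above $1/D$, and on the latter for the rest.

Set $\eta=\sqrt{\ln K/(DT)}$. Set $\gamma=1/D$ if $D<K$, and $\gamma=0$ if $D=K$. The tracker stores estimates $y_t\in[0,2]^K$, with $y_1=0$, and recommends

$$p_t(k\mid A)\propto\mathbf 1(k\in A)\exp\Big(-\eta\sum_{n<t}y_n(k)\Big).$$

At the end of slot $t$ it receives weights $x_t\in[0,1]^K$ and two feeds $u_t,v_t\in[0,2]^K$. It then updates, entrywise,

$$y_{t+1}=e^{-2\eta}\Big[y_t+\frac{x_t}2(u_t-y_t)+\frac\gamma2(v_t-y_t)\Big].\tag{4}$$

Holding an observation until the next one arrives, in place of importance weighting, is an idea of Neu and Valko [4]. Here the decay $e^{-2\eta}$ compensates for the drift of the selection probabilities.

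The following quantities are used only in the analysis, where servers that are never accessible are ignored:

$$f_t(k)=\mathbb E_{A\sim\nu}\,p_t(k\mid A),\qquad\omega_t=\frac\gamma{f_t+\gamma},\qquad\bar u_t=\frac{\mathbb E_t[x_tu_t]}{f_t},\qquad\bar v_t=\mathbb E_tv_t.$$

The estimate $y_t$ is pulled toward $b_t=(1-\omega_t)\bar u_t+\omega_t\bar v_t$.

**Lemma 1.** *Let $\tau\le T$ be a stopping time. Suppose that $\mathbb E_tx_t=f_t$, and that*

*(i) $\mathbb E\sum_{t\le\tau}b_t(k)\le\mathbb E\sum_{t\le\tau}r_t(k)$ for every $k$;*

*(ii) $\mathbb E\sum_{t\le\tau}\langle f_t\omega_t,\bar u_t-\bar v_t\rangle\le2\sqrt{DT}$.*

*Then every fixed map $\Phi$ with $\Phi(A)\in A$ satisfies*

$$\mathbb E\sum_{t\le\tau}\big[\langle x_t,u_t\rangle-r_t(\Phi(\mathcal K_t))\big]\le24\sqrt{DT\ln K}.$$

*Proof.* See Appendix B. ∎

### B. TRACK-D and TRACK-P for server selection

Let $s_t(k)=r_t(k)(1-d_t(k))$ be the reported part of the risk.

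The direct scheme **TRACK-D** runs one tracker with $D=D(1)$ and draws $a_t\sim p_t(\cdot\mid\mathcal K_t)$. It uses $x_t(k)=\mathbf 1(a_t=k)$, $u_t=r_t$ and $v_t=s_t$. This is implementable because (4) needs $u_t(k)$ only where $x_t(k)>0$.

For small $\kappa$, replacing a missing report by zero is wasteful. The pooled scheme **TRACK-P** keeps separate estimates $z$ of the unreported part of each risk, and discounts them according to a guess of $\kappa$. A master combines several guesses, as in bandit model selection [13]. Since the master can score every tracker in every slot, it needs no importance weighting.

> **Algorithm 1: TRACK-P**
>
> **Initialize** $I\le K$ trackers with parameters $D_1,\dots,D_I\in[D_0,K]$. Set $\kappa_i=\min\{1,D_i^{3/2}\sqrt T/M\}$ if $D_i<K$, and $\kappa_i=1$ otherwise. Set $\eta_0=\sqrt{\ln K/(D_0T)}$, $z_1^i=0$ and $B_0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $\mathcal K_t$ and set $x_t^i=p_t^i(\cdot\mid\mathcal K_t)$.
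> 2. Draw $i_t$ from $q_t(i)\propto\exp(-\eta_0\sum_{n<t}\langle x_n^i,u_n^i\rangle)$. Select $a_t\sim x_t^{i_t}$ and receive the feedback.
> 3. Update each tracker $i$ with $x_t^i$, $u_t^i=s_t+z_t^i$ and $v_t^i=s_t+(1-\kappa_i)z_t^i$.
> 4. Set $\tilde z_t^i(k)=r_t(k)d_t(k)$ if $(i,k)=(i_t,a_t)$, and $\tilde z_t^i(k)=z_t^i(k)$ otherwise. Set $z_{t+1}^i=e^{-4\eta_0}\tilde z_t^i$.
> 5. Set $B_t=B_{t-1}+r_t(a_t)d_t(a_t)-z_t^{i_t}(a_t)$.

The observable balance $B_t$ is the risk incurred but not yet charged through the feeds $u$. Let

$$R_0=\sqrt{D_0T\ln K},\qquad\beta=23IR_0.$$

We will show that the expected balance is at most $\beta$ when $\kappa\le1/2$. A much larger balance is therefore evidence of strong dependence.

### C. Performance analysis

**Theorem 2.** *If $\kappa\le1/2$, run TRACK-P with $I=1$ and $D_1=D(\kappa)$. Otherwise run TRACK-D. This takes $\mathcal O(K)$ operations per slot and guarantees*

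$$\mathrm{Reg}_T\le49\sqrt{D(\kappa)T\ln K}.$$

*Proof.* See Appendix C. ∎

A device sees only one jamming pattern per slot, so it cannot be expected to know $\kappa$. The next theorem removes this requirement.

**Theorem 3.** *Let $N=\lceil\log_2K\rceil$. Run TRACK-P with $I=N+1$ and $D_i=\min\{K,2^{i-1}D_0\}$. As soon as $B_t\ge N(2\beta+1)$, switch to a fresh copy of TRACK-D. This takes $\mathcal O(K\ln K)$ operations per slot and guarantees, simultaneously for all $\kappa\in[0,1]$,*

$$\mathrm{Reg}_T=\mathcal O\Big(\sqrt{D(\kappa)T\ln K}+\sqrt{T+M}\,\ln^{5/2}K\Big).$$

*Proof.* See Appendix D. ∎

Since reports can always be ignored, $\mathcal R(KT,\kappa)$ is the minimax regret of an isolated device. The minimax counterpart of the cooperation value in [1] is thus $\lambda^*=\mathcal R(M,\kappa)/\mathcal R(KT,\kappa)$, where a smaller value means a larger gain.

**Corollary 1.** *For $T\ge K$, the value $\lambda^*$ is within a factor $\mathcal O(\sqrt{\ln K})$ of $\sqrt{D(\kappa)/K}$. In particular, cooperation gains at most a factor $\mathcal O(\sqrt{\ln K})$ once the missing fraction $M/(KT)$ reaches $\kappa^{-1}\sqrt{K/T}$.*

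*Proof.* Apply Theorems 1 and 2 to the numerator and the denominator. At the stated fraction, $D(\kappa)=K$. ∎

For one missing report per slot, that is, $M=T\ge K$, there are three regimes. Logarithmic factors are omitted.

| Horizon | Minimax regret | $\lambda^*$ |
|---|---|---|
| $T\le\kappa^{-2}$ | $\sqrt T$ | $1/\sqrt K$ |
| $\kappa^{-2}\le T\le K^3\kappa^{-2}$ | $\kappa^{1/3}T^{2/3}$ | $(\kappa^2T)^{1/6}/\sqrt K$ |
| $T\ge K^3\kappa^{-2}$ | $\sqrt{KT}$ | $1$ |

## V. Conclusions

Under stochastic jamming, the number of shared reports does not determine the value of cooperation. Their dependence on the jammer adds a regret of order $(\kappa MT)^{1/3}$, until the regret of an isolated device is reached. Efficient schemes attain this rate without knowing $\kappa$. The remaining logarithmic gaps are open, and our schemes need a bound on $M$. Neighbors that react to the device or retransmit old reports lie outside the model.

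## Appendix

### A. Proof of Theorem 1

We first show that the construction of Section III-A forces regret at least $\epsilon T/16$.

*Admissibility.* By construction, $|G|\delta\le1/2$ and $\epsilon\le\delta/2\le1/4$. Multiplying (3) by the law of $\xi$ gives

$$\mathbb P(\xi,L=l\mid A)=2^{-|G|}\big[\delta+\epsilon\sigma_l\xi_l\mathbf 1(A\ne A_l)\big],\tag{5}$$

$$\mathbb P(\xi,L=\varnothing\mid A)=2^{-|G|}\Big[1-|G|\delta+\epsilon\sum_{l\in G}\sigma_l\xi_l\mathbf 1(A=A_l)\Big].\tag{6}$$

Both are positive, so (3) defines a distribution.

Now fix $\sigma$ and all the risks. The denominator of (3) is at least $3/4$ and does not depend on $A$. As $A$ varies, the numerator takes only the values $\delta$ and $\delta(1+\kappa\sigma_l\xi_l)$. This proves (as2). It also gives $h_t(l\mid A)\le2\delta$, so (as1) follows from $2\delta mT\le M$. Since $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, there are at most $\lceil4m\delta\rceil\le\lceil M/T\rceil$ groups, and hence at most that many missing reports per slot.

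*Regret.* We use Assouad's method. Fix an algorithm, and additionally reveal $r_t(k)$ after each slot with $\mathcal K_t=A_k$. Let $P_\sigma$ be the law of the observed history, and let $\sigma^k$ be $\sigma$ with entry $k$ flipped.

Let $R$ be the expected regret, averaged over $\sigma$ and the risks, against the list that sorts servers by mean risk. The risks are independent of the jamming, and $\Phi^*$ is optimal for each realization of the risks. Hence the average of $\mathrm{Reg}_T$ is at least $R$.

Every slot contributes nonnegatively to $R$. Let $N_k$ count the silent slots in which test server $k$ is selected. Each costs at least $(1-\epsilon)/2\ge3/8$, so

$$R\ge\frac38\sum_{k=1}^m\mathbb EN_k.\tag{7}$$

In a slot with $\mathcal K_t=A_k$, the wrong choice costs $\epsilon/2$, and it is opposite under $\sigma$ and $\sigma^k$. This pattern has probability $1/(2m)$ independently of the past. The two conditional error probabilities therefore sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^k})$. Writing a bar for the average over $\sigma$ and $k$, we obtain

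$$R\ge\frac{\epsilon T}8\big(1-\overline{\mathrm{TV}}\big).\tag{8}$$

*Information.* Condition on the past, on $\mathcal K_t=A$ and on $a_t$. If $L=l$ and $\xi_l$ is not observed, summing (5) over $\xi_l$ cancels $\sigma_l$. Consequently, flipping $\sigma_k$ changes the law of the slot's observation in only two cases.

- If $A=A_k$, only (6) changes. With $w=1-|G|\delta\ge1/2$, the Kullback–Leibler divergence is $\epsilon\ln\frac{w+\epsilon}{w-\epsilon}\le\frac{2\epsilon^2}{w-\epsilon}\le8\epsilon^2$.
- If $A=\mathcal K$ and $a_t=k$, only (5) with $l=k$ changes. The divergence is $\epsilon\ln\frac{\delta+\epsilon}{\delta-\epsilon}\le\epsilon\ln3$.

By the chain rule,

$$\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le\frac{4\epsilon^2T}m+\epsilon\ln3\cdot\mathbb E_\sigma N_k.$$

Averaging and using (7) gives $\overline{\mathrm{KL}}\le(4\epsilon^2T+3\epsilon R)/m$.

Suppose $R<\epsilon T/16$. Since $\epsilon^2T\le m/9$, we get $\overline{\mathrm{KL}}<1/2$. The inequalities of Pinsker and Jensen then give $\overline{\mathrm{TV}}<1/2$, contradicting (8). Thus $R\ge\epsilon T/16$, and some realization of $\sigma$ and the risks has $\mathrm{Reg}_T\ge\epsilon T/16$.

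*Choice of parameters.* The classes of environments grow with $\kappa$, and $D(1)\le2D(1/2)$. We may therefore assume $\kappa\le1/2$. Write $D=D(\kappa)$.

Suppose first that $D>D_0$. Then $\kappa M\ge D^{3/2}\sqrt T$ and $M<DT$, so

$$\kappa T\ge\kappa M/D\ge\sqrt{DT}.$$

Take $m=\lceil D/3\rceil$, which is at most $\min\{D,K-2\}$. Then (2) yields $\epsilon T\ge\sqrt{DT}/6$, and the regret is at least $\sqrt{DT}/96$.

Suppose next that $D=D_0$. Use no jamming, so that (as2) holds trivially.

If $n=\lfloor M/T\rfloor\ge2$, never report $n$ of the servers, and let the others be reported and have risk $1$. Selecting one of the others never helps. Every algorithm for the adversarial $n$-armed bandit has worst-case regret at least $\frac1{20}\min\{\sqrt{nT},T\}$ [14, Thm. 5.1], and $n\ge D_0/2$.

If $M<2T$, then $D_0<2$. Report everything, let the $r_t(1)$ be independent fair bits, put $r_t(2)=1-r_t(1)$, and give the other servers risk $1$. By Khintchine's inequality, the average regret is at least $\frac12\mathbb E|\sum_t(2r_t(1)-1)|\ge\sqrt{T/8}$. ∎

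### B. Proof of Lemma 1

We use the following standard bound [15, Thm. 2.2]. For $n$ actions and any sequence of at most $T$ loss vectors with entries in $[0,2]$, exponential weights with rate $\eta$ has regret at most

$$\frac{\ln n}\eta+\frac{\eta T}2.\tag{9}$$

Both kinds of stored estimates are handled by one identity. For a fixed environment our schemes have finitely many histories, so all expectations exist.

**Lemma 2.** *Let $z_1=0$ and $z_{t+1}=e^{-\theta}\tilde z_t$, where $\tilde z_t\ge0$ is determined by the end of slot $t$. Suppose that $\mathbb E_t\tilde z_t=z_t+\rho_t(b_t-z_t)$ for predictable $\rho_t$ and $b_t$. For every predictable $c_t\ge0$ and stopping time $\tau\le T$,*

$$\mathbb E\sum_{t\le\tau}c_t\rho_t(b_t-z_t)=\mathbb E\Big[c_{\tau+1}z_{\tau+1}+\sum_{t\le\tau}(c_t-e^{-\theta}c_{t+1})\tilde z_t\Big].\tag{10}$$

*If $c_{t+1}\le e^\theta c_t$ for all $t$, this quantity is at least $\mathbb E[c_{\tau+1}z_{\tau+1}]\ge0$.*

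*Proof.* The event $\{t\le\tau\}$ is predictable, so the left side equals $\mathbb E\sum_{t\le\tau}c_t(\tilde z_t-z_t)$. Since $z_1=0$,

$$\sum_{t\le\tau}c_tz_t=\sum_{t\le\tau}e^{-\theta}c_{t+1}\tilde z_t-c_{\tau+1}z_{\tau+1}.$$

Substituting proves (10), and the last claim follows. ∎

We now prove Lemma 1. Its left side is at most $2T$, so assume $D\le T$.

The bracket in (4) is a convex combination, so $y_t\in[0,2]^K$. Each exponential weight is thus multiplied per slot by a factor in $[e^{-2\eta},1]$, which implies

$$f_{t+1}(k)\ge e^{-2\eta}f_t(k).\tag{11}$$

Each entry of $y_t$ satisfies Lemma 2 with $\theta=2\eta$, $\rho_t=(f_t+\gamma)/2$ and the target $b_t$ of Section IV-A. Taking $c_t=1/\rho_t$, and using (11) and (i), gives

$$\mathbb E\sum_{t\le\tau}y_t(k)\le\mathbb E\sum_{t\le\tau}r_t(k).\tag{12}$$

Next take $c_t=f_t/\rho_t=2f_t/(f_t+\gamma)$. Then $\sum_kc_t(k)\le2D$. By (11), $c_{t+1}\ge e^{-2\eta}c_t$, so $c_t-e^{-2\eta}c_{t+1}\le4\eta c_t$. Summing (10) over $k$ gives

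$$\mathbb E\sum_{t\le\tau}\langle f_t,b_t-y_t\rangle\le4D+16\eta DT.\tag{13}$$

Apply (9) to the losses $y_t$ on each fixed set $A$, and average over $A\sim\nu$. With $f^*(k)=\nu\{A:\Phi(A)=k\}$,

$$\sum_{t\le\tau}\langle f_t-f^*,y_t\rangle\le\frac{\ln K}\eta+\frac{\eta T}2.\tag{14}$$

Finally, $\mathbb E_tr_t(\Phi(\mathcal K_t))=\langle f^*,r_t\rangle$ and

$$\mathbb E_t\langle x_t,u_t\rangle=\langle f_t,b_t\rangle+\langle f_t\omega_t,\bar u_t-\bar v_t\rangle.$$

Combining these with (ii) and (12)–(14) bounds the left side of the lemma by

$$2\sqrt{DT}+4D+16\eta DT+\frac{\ln K}\eta+\frac{\eta T}2\le24\sqrt{DT\ln K}.\qquad∎$$

### C. Proof of Theorem 2

*TRACK-D.* Here $\bar u_t=r_t$ and $\bar v_t=r_t(1-\bar h_t)$, so (i) holds. Since $f_t\omega_t\le\gamma$, the sum in (ii) is at most $\gamma M$. This vanishes if $D(1)=K$, and is otherwise at most $\sqrt{D(1)T}$ by the definition of $D(1)$. By Lemma 1, the regret against every fixed $\Phi$ is at most

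$$24\sqrt{D(1)T\ln K}.\tag{15}$$

This proves the theorem for $\kappa>1/2$, since then $D(1)\le2D(\kappa)$.

*TRACK-P.* Put $\theta=4\eta_0$. If $\theta>1$, then $T\le D_0T<4R_0$, and both Theorems 2 and 3 are trivial. We assume $\theta\le1$ from now on.

**Lemma 3.** *For any $\kappa\in[0,1]$, any $i$ with $D_i\ge D(\kappa)$ and any stopping time $\tau\le T$, TRACK-P satisfies*

$$\mathbb E\sum_{t\le\tau}\big[r_t(a_t)-r_t(\Phi^*(\mathcal K_t))\big]\le\mathbb EB_\tau+2R_0+24\sqrt{D_iT\ln K}.$$

*Proof.* We verify the hypotheses of Lemma 1 for tracker $i$, suppressing the indices $i,t,k$ where possible. Clearly $\mathbb E_tx=f$. The definition of $\kappa_i$ gives $\kappa_i\ge\kappa$ and $\gamma\kappa_iM\le\sqrt{D_iT}$.

The probability that report $k$ is missing, given that tracker $i$ selects $k$, is

$$h^i=\frac1f\sum_A\nu(A)\,p_t^i(k\mid A)\,h_t(k\mid A).$$

Both $h^i$ and $\bar h$ are averages of $h_t(k\mid\cdot)$. By (as2), each is at least $1-\kappa_i$ times the other. Therefore

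$$\Delta:=\bar h-(1-\kappa_i)h^i\in[0,\,2\kappa_i\bar h].$$

The feeds have means $\bar u=r(1-h^i)+z$ and $\bar v=r(1-\bar h)+(1-\kappa_i)z$. Hence

$$b=r-\omega r\Delta+(1-\kappa_i\omega)(z-rh^i),\tag{16}$$

$$\bar u-\bar v=r\Delta+\kappa_i(z-rh^i).\tag{17}$$

The estimate $z$ satisfies Lemma 2 with decay $\theta$, rate $\rho=qf$ and target $rh^i$. Consider the three weights

$$c=\frac1{qf},\qquad c=\frac1q\Big(\frac{1-\kappa_i}f+\frac{\kappa_i}{f+\gamma}\Big),\qquad c=\frac\gamma{q(f+\gamma)}.\tag{18}$$

The products $c\rho$ equal $1$, $1-\kappa_i\omega$ and $f\omega$, respectively. We have $q_{t+1}\ge e^{-2\eta_0}q_t$, and (11) holds with $\eta\le\eta_0$. So each weight in (18) satisfies $c_{t+1}\le e^\theta c_t$, and Lemma 2 gives

$$\mathbb E\sum_{t\le\tau}(1-\kappa_i\omega)(z-rh^i)\le0,\qquad\mathbb E\sum_{t\le\tau}f\omega(z-rh^i)\le0.$$

The first inequality and (16) prove (i). The second and (17) bound the sum in (ii) by

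$$2\gamma\kappa_i\sum_{t,k}\bar h_t(k)\le2\sqrt{D_iT}.$$

Lemma 1 thus applies to tracker $i$.

It remains to compare the device with that tracker. By construction,

$$r_t(a_t)=u_t^{i_t}(a_t)+B_t-B_{t-1}.$$

Given the past and $\mathcal K_t$, the pair $(i_t,a_t)$ is independent of $\mathcal S_t$. It follows that

$$\mathbb E_tu_t^{i_t}(a_t)=\mathbb E_t\sum_jq_t(j)\langle x_t^j,u_t^j\rangle.$$

By (9) and $I\le K$, the master's regret against tracker $i$ is at most $2R_0$ on every path. Adding the bound of Lemma 1 finishes the proof. ∎

**Lemma 4.** *The balance satisfies $B_t\ge0$. If $\kappa\le1/2$, then $\mathbb EB_\tau\le\beta$ for every stopping time $\tau\le T$.*

*Proof.* Let $Z_t=\sum_{i,k}z_t^i(k)$. Steps 4 and 5 give $B_t-B_{t-1}=e^\theta Z_{t+1}-Z_t$. Hence

$$0\le B_\tau=e^\theta Z_{\tau+1}+(e^\theta-1)\sum_{t\le\tau}Z_t\le e\Big(Z_{\tau+1}+\theta\sum_{t\le\tau}Z_t\Big).\tag{19}$$

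For $\kappa\le1/2$, (as2) gives $h^i\le2\bar h$ for every tracker. The first weight in (18) satisfies $c_{t+1}\le e^\theta c_t$ for every tracker as well. Applying Lemma 2 and summing over $i,k$ yields

$$\mathbb E\Big[\sum_{t\le\tau}Z_t+\sum_{i,k}\frac{z_{\tau+1}^i(k)}{\rho_{\tau+1}^i(k)}\Big]\le2IM.\tag{20}$$

For $z\in[0,1]$ and $\rho>0$, considering $\rho\le\theta$ and $\rho>\theta$ separately shows that $z\le\theta z/\rho+\rho/\theta$. Also $\sum_{i,k}\rho_{\tau+1}^i(k)=1$. Thus (19) and (20) give

$$\mathbb EB_\tau\le e\big(1/\theta+2\theta IM\big)\le e\big(R_0/4+8IR_0\big)\le\beta,$$

where we used $M\le D_0T$. ∎

For $\kappa\le1/2$, Lemmas 3 and 4 with $I=1$ and $\tau=T$ give

$$\mathrm{Reg}_T\le25R_0+24\sqrt{D(\kappa)T\ln K}\le49\sqrt{D(\kappa)T\ln K}.\qquad∎$$

### D. Proof of Theorem 3

Let $\tau$ be the slot at which the threshold is reached, or $T$ if it is never reached. The balance rises by at most one per slot, so

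$$B_\tau\le N(2\beta+1)+1=\mathcal O(R_0\ln^2K).$$

Some tracker has $D(\kappa)\le D_i\le2D(\kappa)$. By Lemma 3, the regret up to $\tau$ is within the claimed bound.

Conditionally on a switch, the remaining slots form an environment with at most $T$ slots that satisfies (as1). Bound (15) holds against any fixed map, including the original $\Phi^*$. The remaining regret is therefore at most

$$\mathbb P(\text{switch})\cdot24\sqrt{D(1)T\ln K}.$$

For $\kappa>1/2$ this suffices, because $D(1)\le2D(\kappa)$. For $\kappa\le1/2$, it suffices to show that $\mathbb P(\text{switch})\le1/K$.

Let $\tau_0=0$. For $1\le j\le N$, let $\tau_j$ be the first slot with $B_t\ge j(2\beta+1)$, or $\infty$ if there is none. Fix $j<N$ and condition on a history up to $\tau_j<T$. Since the overshoot at $\tau_j$ is at most one, reaching the next level requires a further rise of at least $2\beta$.

For the analysis only, start copies $z'$ of all the estimates $z$ from zero in slot $\tau_j+1$. Update them by step 4, using the actual selections $(i_t,a_t)$, and let $B'$ be their balance under step 5. By induction $z'\le z$, and so $B'_t\ge B_t-B_{\tau_j}$.

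The copies have the same rates $\rho$ and targets $rh^i$ as the originals, so the proof of Lemma 4 applies to them conditionally. Thus $B'\ge0$, and its conditional expectation at time $\min\{\tau_{j+1},T\}$ is at most $\beta$. By Markov's inequality, $\tau_{j+1}\le T$ has conditional probability at most $1/2$.

Iterating gives $\mathbb P(\text{switch})\le2^{-N}\le1/K$. ∎
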